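# How Many Tasks Does Myopic Exploration Need? Rectangle Covers and the Necessity of Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2024) showed that $\epsilon$-greedy exploration becomes sample-efficient when the learner trains on a diverse set of tasks. They suggested that an eluder-type dimension measures how many tasks a general function class requires. We determine this number for every finite class of dynamics models, when the tasks are chosen before the environment is seen. It is the *rectangle cover number* $N$ of the disagreements within the class, a quantity from communication complexity. For deterministic classes and horizon $H$, $N$ tasks suffice, while any $N/R$ tasks require $2^{\Omega(\min\{R,H\})}$ episodes. The number $N$ can be arbitrarily large when the eluder dimension is three.

We then determine what a curriculum adds. For $d$-dimensional linear dynamics, a curriculum with $k$ stages needs $\exp(\tilde\Theta(d/k))$ episodes, up to polynomial factors. The lower bound allows arbitrary rewards and any number of tasks. Finally, we show that for general linear MDPs no polynomial-size set of feature-based rewards fixed in advance satisfies the diversity condition of Xu et al. with an inverse-polynomial gap.

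## 1 Introduction

Reinforcement learning agents are often trained on many tasks in one environment, and they often explore only by adding noise to a greedy policy. Xu et al. (2024) explained why these two practices fit together. The greedy policy of one task can carry the agent to places that another task needs to see. With a diverse enough task set, myopic exploration is sample-efficient, and the work of designing exploration passes to whoever designs the tasks.

This is useful only if diverse sets are small and can be written down in advance. Xu et al. construct them for tabular MDPs, for linear MDPs with a nonnegative factorization, and for linear quadratic regulators. For general classes they sketch a construction whose size is an eluder-type dimension, but that construction consults the unknown dynamics. They also observe that uniform mixing can imitate a curriculum at a cost polynomial in the number of tasks, which leaves unclear whether curricula are ever needed. We therefore ask:

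> *For which function classes can tasks fixed in advance replace strategic exploration, and how much adaptivity is needed when they cannot?*

Our answer is that *fixed tasks work exactly when the disagreements between candidate models can be covered by few rectangles*. We make three contributions.

1. **A characterization for every class** (Section 4). The rectangle cover number gives both a sufficient and a necessary number of tasks. The bounds match up to a logarithm for deterministic classes, and up to a polynomial change of scale in general. No function of the eluder dimension bounds this number.
2. **The value of each curriculum stage** (Section 5). For linear dynamics, $k$ stages require and suffice for $\exp(\tilde\Theta(d/k))$ episodes. Adaptive curricula are thus exponentially better than every task mixture and every schedule designed in advance.
3. **An impossibility result in the original framework** (Section 6). Without a nonnegative factorization, every small fixed set of feature-based rewards has multitask myopic exploration gap at most $\exp(-d^{\Omega(1)})$ in some linear MDP.

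Related work is discussed in Appendix A, and the proofs are in Appendices B–F.

## 2 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

### 2.1 Environments with a General Function Class

Let $\mathcal X$ be a finite set of *inputs* and $\mathcal Y$ a finite set of *outcomes*. A *law* is a map $f:\mathcal X\to\Delta(\mathcal Y)$. The unknown law $f^*$ lies in a known finite class $\mathcal F$. We write
$$D_{f,g}(x)=\mathrm{TV}(f(x),g(x)).$$
The class is *deterministic* if every $f(x)$ is a point mass.

A *layout* describes how the law enters an episodic MDP. It consists of finite state and action sets, a horizon $H$, an initial state, maps $\chi_h$ from state-action pairs to $\mathcal X\cup\{\bot\}$, and kernels $\Gamma_h$. Step $h$ proceeds as
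$$x_h=\chi_h(s_h,a_h),\qquad y_h\sim f^*(x_h),\qquad s_{h+1}\sim\Gamma_h(\cdot\mid s_h,a_h,y_h).$$
The symbol $\bot$ means that no input is presented, and its outcome is blank. The learner knows the layout and observes everything. Let $P^f_\pi$ be the distribution of the trajectory, including outcomes, under law $f$ and policy $\pi$.

For a walking robot, the law is the contact physics and the layout is the terrain. Every finite class of transition models is a special case, with $x_h=(h,s_h,a_h)$ and $y_h=s_{h+1}$.

### 2.2 Multitask Learning Scenario

A *task* is a sequence of known rewards $r_h:\mathcal X\cup\{\bot\}\to\mathbb R$. The *goal task* of a set $G\subseteq\mathcal X$ has $r_h=\mathbf 1_G/H$ at every step.

A *teacher* assigns one task to each episode. It knows $\mathcal F$ and $H$, but neither the layout nor $f^*$. This matches the explicit constructions of Xu et al., where the tasks depend on the features and not on the dynamics.

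A *$k$-stage teacher* divides training into at most $k$ stages. At the start of a stage it examines the data and commits to a possibly random list of tasks. These are assigned in order until the teacher, watching the data, ends the stage. A one-stage teacher is called *oblivious*. Oblivious teachers include every task distribution and every predetermined schedule.

**Definition 1 (Sample complexity).** A law $g$ is *$\beta$-accurate* if $\mathrm{TV}(P^g_\pi,P^{f^*}_\pi)\le\beta$ for all $\pi$. An episode is a *mistake* if the learner's current estimate is not $\beta$-accurate. The sample complexity at $(\beta,\delta)$ is at most $T$ if, with probability at least $1-\delta$, at most $T$ mistakes ever occur.

Planning with a $\beta$-accurate law gives a $2\beta$-optimal policy for every target task with returns in $[0,1]$.

### 2.3 Myopic Exploration Design

At step $h$ the learner takes a uniformly random action with probability $\epsilon_h$. Otherwise it takes the greedy action, breaking ties toward the smallest index. Our lower bounds hold for every schedule $(\epsilon_h)$. Our upper bounds depend on
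$$\kappa=\prod_{h=1}^H(1-\epsilon_h),$$
which equals $1/(H+1)$ for the schedule $\epsilon_h=1/(h+1)$ of Xu et al.

## 3 Multitask RL Algorithm with a Teacher

Let $L_t(f)$ be the log-likelihood of the outcomes seen before episode $t$. Put $\iota=\ln(2|\mathcal F|/\delta)$ and
$$\mathcal V_t=\{f\in\mathcal F:\ L_t(f)\ge\max_g L_t(g)-2\iota\}.$$
For a deterministic class, $\mathcal V_t$ is the set of laws consistent with the data.

> **Algorithm 1: Myopic multitask learning.** For $t=1,2,\dots$:
> 1. An offline oracle uses the past data to select some $\hat f_t\in\mathcal V_t$.
> 2. The teacher reveals the next task.
> 3. The learner computes the optimal $Q$-function of this task under $\hat f_t$.
> 4. The learner runs the $\epsilon$-greedy policy for one episode and stores the trajectory.

**Connection to policy sharing.** If the teacher samples uniformly from a fixed set, the behavior policy is the mixture of the $\epsilon$-greedy policies of all tasks. This is the policy-sharing rule of Xu et al., with pooled data and a model-based oracle. We return to their value-based formulation in Section 6.

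**Connection to curriculum learning.** The learner refits after every episode, whatever the teacher does. Stages limit only how often the *task list* may respond to the data.

## 4 Generic Characterization of Diversity

**Motivating example.** Suppose two plausible laws disagree at an input $x^*$ that lies at the end of a long corridor. A task sends the learner there only if it rewards $x^*$. If it also rewards an input at which the two laws agree, that input may be easier to reach. The learner then collects the reward and learns nothing. A useful goal set must therefore contain $x^*$ and lie entirely inside the region of disagreement. Singletons always qualify, which gives the tabular construction. The question is whether larger goal sets can serve many pairs of laws at once.

### 4.1 Rectangle Cover Number

**Definition 2 (Rectangle cover).** A family $\mathcal G$ of subsets of $\mathcal X$ is a *$(\gamma,\eta)$-cover* if, whenever $f,g\in\mathcal F$ and $D_{f,g}(x)>\gamma$, some $G\in\mathcal G$ satisfies
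$$x\in G\subseteq\{z:D_{f,g}(z)>\eta\}.$$
Let $N(\gamma,\eta)$ be the smallest size of such a family, or $\infty$ if there is none.

For a deterministic class this number is the same for all $\gamma,\eta\in(0,1)$, and we write $N$. It is the number of all-one rectangles needed to cover the ones of the matrix $\mathbf 1\{f(x)\ne g(x)\}$, whose rows are inputs and whose columns are pairs of laws. Thus $\log_2N$ is the nondeterministic communication complexity of disagreement (Kushilevitz and Nisan, 1997).

We also use the eluder dimension of Russo and Van Roy (2013) at a single scale. Let $d_{\mathrm E}(\gamma)$ be the largest length of a sequence $x_1,x_2,\dots$ in which each $x_i$ has a pair $f,g\in\mathcal F$ with $D_{f,g}(x_i)>\gamma$ and $\sum_{j<i}D_{f,g}(x_j)^2\le\gamma^2$. For deterministic classes we write $d_{\mathrm E}$.

### 4.2 Sample Complexity Guarantees

**Theorem 1 (Covers suffice).** Take a $(\beta/(2H),\eta)$-cover of size $m\ge1$, and put $\gamma=\min\{\eta,\beta/(4H^2m)\}$. Let the teacher sample the $m$ goal tasks uniformly. In every layout and for every oracle, Algorithm 1 has sample complexity
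$$O\!\left(\frac{Hm}{\kappa\beta}\cdot\frac{d_{\mathrm E}(\gamma)\,\iota}{\gamma^2}\right).$$
For a deterministic class the bound is $O\big(Hm(d_{\mathrm E}+\ln(2/\delta))/(\kappa\beta)\big)$.

The converse says that no other choice of rewards does much better. The rewards may be dense, signed, or of very different magnitudes.

**Theorem 2 (Covers are necessary).** Let $T\ge1$ be an integer, $K=\lceil\log_2(40T)\rceil$, and $H\ge K+\lceil\log_2(|\mathcal X|+1)\rceil+1$. Suppose some teacher and oracle achieve sample complexity $T$ at $(\beta,1/4)$, for every $f^*\in\mathcal F$ and every two-action layout of horizon $H$.

(a) If all tasks come from a fixed pool of size $m$, then
$$N\big(4\beta,\tfrac1{40T}\big)\le mK.$$
This holds even if the teacher selects from the pool adaptively.

(b) If the teacher is oblivious, with any number of tasks, then
$$N\big(4\beta,\tfrac1{40T}\big)\le(2T+1)\,K\,\lceil3\ln(|\mathcal F|^2|\mathcal X|)\rceil.$$

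**Corollary 1 (Deterministic classes).** Let $\mathcal F$ be deterministic with $N\ge1$. Let $\beta<1/4$, $\delta=1/4$ and $H\ge2\lceil\log_2(|\mathcal X|+1)\rceil$. The following hold in the worst case over layouts and laws.

- Some set of $N$ tasks gives sample complexity $O(HN^2/(\kappa\beta))$.
- Every pool of $m$ tasks gives sample complexity $\Omega(2^{\min\{N/m,\,H/2\}})$.
- Every oblivious teacher has sample complexity $\tilde\Omega(N)$.

**Corollary 2 (General classes).** Let $\mathcal F_n$ be classes with $\log|\mathcal X_n|$ and $\log|\mathcal F_n|$ polynomial in $n$. Let $\epsilon_h=1/(h+1)$ and $\delta=1/4$. The following are equivalent.

- Oblivious teachers achieve sample complexity $\mathrm{poly}(n,H,1/\beta)$ in all layouts.
- For every $\gamma\in(0,1)$ there is $\eta\ge1/\mathrm{poly}(n,1/\gamma)$ with $N(\gamma,\eta)\le\mathrm{poly}(n,1/\gamma)$.

Small covers exist well beyond the tabular case. Consider factored dynamics with an unknown graph. Here $\mathcal X=[q]^n$, and the outcome has $n$ independent coordinates, each depending on at most $\ell$ unknown coordinates of $x$. If $D_{f,g}(x)>\gamma$, then some outcome coordinate has total variation distance above $\gamma/n$. This remains true at every input that matches $x$ on the at most $2\ell$ relevant coordinates. Hence $N(\gamma,\gamma/n)\le(nq)^{2\ell}$.

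### 4.3 Comparing Rectangle Covers and Eluder Dimension

**Proposition 1.**

(a) We have $d_{\mathrm E}(\gamma)\le(1+\gamma^2/\eta^2)N(\gamma,\eta)$. For deterministic classes, $d_{\mathrm E}\le N$.

(b) A teacher that may adapt after every episode achieves the bounds of Theorem 1 with $m$ replaced by $1$ and $\gamma=\beta/(4H^2)$.

(c) The $q^3$ affine functions on $\mathbb F_q^2$ have $d_{\mathrm E}\le3$ and $N\ge q-1$.

Part (b) is the familiar device of rewarding uncertainty, included for comparison. It shows that the eluder dimension does bound the cost of a curriculum. By part (c), it does not bound the cost of fixed tasks. On that class an adaptive teacher needs $O(H/(\kappa\beta))$ episodes, while every oblivious teacher needs $\tilde\Omega(|\mathcal F|^{1/3})$.

## 5 Bounding the Number of Curriculum Stages

Theorem 2 concerns teachers that do not know the layout and that reward only inputs. For linear dynamics we remove both restrictions and treat every level of adaptivity. Let $\mathcal X=\{0,1\}^d$ and
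$$\mathcal F_d=\{x\mapsto\langle\theta,x\rangle:\ \theta\in\mathbb Z^d,\ \|\theta\|_\infty\le d^2\}.$$
This deterministic class has $d_{\mathrm E}\le d$ and $\log|\mathcal F_d|=\tilde O(d)$.

**Theorem 3 (Stages against episodes).**

(a) For each $k\in[d]$ there is a $k$-stage teacher, using only goal tasks, whose sample complexity in every layout and for every oracle is
$$O\!\left((2d)^{4d/k}\cdot\frac{H(d+\ln(2/\delta))}{\kappa\beta}\right).$$

(b) For each $k\le cd$ there is a deterministic two-action layout of horizon at most $2d$, with a target state, such that the following holds. Let the oracle return a consistent $\theta$ of minimum Euclidean norm. Take any $k$-stage teacher, even one that knows the layout and assigns arbitrary rewards $r_h(s,a)$. Then there is $f^*\in\mathcal F_d$ under which the target is reachable and yet, with probability at least $1/2$, none of the first
$$\big\lfloor c\,2^{cd/k}/k\big\rfloor$$
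episodes reaches it. In that event all these episodes are mistakes for every $\beta<1$.

The two exponents match up to a factor of $O(\log d)$. Polynomial sample complexity requires $\Omega(d/\log d)$ stages, and $d$ stages suffice. In part (b), the task of reaching the target may itself be assigned as often as the teacher likes.

The hard layout is a chain of $k$ blocks. In each block many inputs are available, but only one is informative. The teacher learns which one only after the block has been entered. By the forbidden intersection theorem of Frankl and Rödl, a reward chosen earlier almost always has an uninformative input that is at least as attractive. Each block therefore consumes a stage.

## 6 Upper Bounding Myopic Exploration Gap in Linear MDPs

We now work in the value-based framework of Xu et al. Let $\mathcal M$ be a task set and $\mathcal Q$ a class of value functions. Let $Q=(Q_M)_{M\in\mathcal M}$ be a collection of estimates in $\mathcal Q$, and let $\operatorname{expl}(Q)$ be the uniform mixture of their $\epsilon$-greedy policies.

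The *multitask myopic exploration gap* $\alpha(Q)$ is the supremum of
$$\lambda^{-1/2}\big(V_M^{\tilde\pi}-V_M^{\pi_M}\big).$$
Here $M$ ranges over $\mathcal M$, $\pi_M$ is greedy for $Q_M$, $\tilde\pi$ is greedy for some member of $\mathcal Q$, and $\lambda\ge1$. The constraint is that, at each step, the squared Bellman error of every member of $\mathcal Q$ under $\tilde\pi$ and under $\pi_M$ is at most $\lambda$ times its squared Bellman error under $\operatorname{expl}(Q)$. A task set is *diverse* if $\alpha(Q)$ is bounded below whenever some $\pi_M$ is $\beta$-suboptimal. The guarantee of Xu et al. scales as $|\mathcal M|^2/\alpha^2$.

For even $n$, let the states be triples $s=(x_0,x_1,x_2)$ of unit vectors in $\mathbb R^n$. Let the actions be $\{0,1,2\}$ and let $H=n$. The known feature map is $\phi(s,a)=x_ax_a^\top$, of dimension $d=n^2$.

**Theorem 4 (No fixed set is diverse).** Fix any $m$ tasks whose rewards $r_h$ are nonnegative measurable functions of $\phi(s,a)$, not necessarily linear, with $\sum_h\sup r_h\le1$. There are a linear MDP with features $\phi$ and a target task with linear reward for which the following holds. Let $\mathcal M$ consist of these $m+1$ tasks, and let $\mathcal Q$ contain all $[0,1]$-valued functions of the form $r_{h,M}+\langle\phi,w\rangle$. Then for some $Q$ the greedy policy of the target is $1$-suboptimal and
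$$\alpha(Q)\le C(m+1)\exp(-c\,d^{1/6}).$$

Xu et al. use only $dH$ tasks when the features and the transition measures are both nonnegative. Our features can be made positive by adding a constant, which does not change their span. Thus it is the nonnegativity of the transition measures that makes a small diverse set possible.

### 6.1 Discussions on Scope

Theorems 1–3 concern a learner that plans exactly, and they make no claim about running time. The characterization is uniform over layouts, so special families of dynamics can need fewer than $N$ tasks. Theorem 3(b) is for the minimum-norm oracle. Some restriction on the oracle is natural there, since an optimistic oracle would supply exploration by itself. Theorem 4 rules out the diversity condition. It is not a sample complexity lower bound for every regression oracle.

## Appendix A: Related Works

**Myopic exploration and task diversity.** Dann et al. (2022) introduced the myopic exploration gap, and Xu et al. (2024) extended it to many tasks. Woo et al. (2026) prove logarithmic regret for greedy agents in tabular MDPs under a reward diversity assumption. Bastani et al. (2021) and Kannan et al. (2018) give related guarantees for contextual bandits. These works supply sufficient conditions, whereas we ask when any task set can meet such a condition. The proposed link with eluder dimension comes from representation learning (Xu and Tewari, 2021).

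**Curriculum learning.** Li et al. (2023) show that a suitable given curriculum removes the need for exploration bonuses. Vastola and Rajan (2026) study curricula that avoid the slowdown caused by sparse rewards. Abbe et al. (2023) separate curricula from mixed training for parities. Rajaraman et al. (2026) show that adaptive prompt selection exponentially improves the dependence on accuracy in supervised fine-tuning. To our knowledge, Theorem 3 is the first separation that holds against all reward designs and at every number of stages.

**Limited adaptivity.** Lower bounds on deployments (Huang et al., 2022; Barnea et al., 2026) freeze the policy between updates. We freeze only the task list, which is a weaker restriction: one stage suffices in every tabular MDP. Daniely and Feldman (2019) prove a result in a similar spirit, relating non-adaptive statistical queries to margin complexity.

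**Tools.** Goal tasks and uncertainty rewards come from reward-free exploration (Jin et al., 2020; Wang et al., 2020). The counting argument in Lemma 3 is due to Russo and Van Roy (2013), and its likelihood bound is standard. Using rectangle covers to rule out small formulations goes back to Yannakakis (1991). Reduction modulo a random prime is standard fingerprinting. Theorem 4 builds on the vector-in-subspace problem analyzed by Klartag and Regev (2011).

## Appendix B: Generic Upper Bound for Sample Complexity

An episode *hits* a set $U\subseteq\mathcal X$ if $x_h\in U$ for some $h$.

**Lemma 1.** If $U\supseteq\{D_{f,g}>\gamma\}$, then for every policy $\pi$,
$$|P^f_\pi(\text{hit }U)-P^g_\pi(\text{hit }U)|\le H\gamma,\qquad \mathrm{TV}(P^f_\pi,P^g_\pi)\le P^g_\pi(\text{hit }U)+H\gamma.$$

*Proof.* Couple the two trajectories, using a maximal coupling of the outcomes for as long as they agree. The probability that they first separate at an input outside $U$ is at most $H\gamma$. Outside that event, either they are identical or both hit $U$. ∎

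**Lemma 2.** Suppose $g$ is not $\beta$-accurate and $U\supseteq\{D_{g,f^*}>\gamma\}$. Let $G$ be a random set such that
$$\Pr(x\in G\subseteq U)\ge\rho\quad\text{whenever }D_{g,f^*}(x)>\beta/(2H).$$
If $\gamma\le\rho\beta/(4H^2)$, then an episode with estimate $g$ and goal task $G$ hits $U$ with probability at least $\kappa\rho\beta/(4H)$.

*Proof.* Let $B=\{D_{g,f^*}>\beta/(2H)\}$. By Lemma 1, some policy hits $B$ with probability at least $\beta/2$ under $g$. Let $\nu$ be the sub-probability distribution of its first input in $B$.

The greedy policy for $G$ maximizes the expected number of visits to $G$ under $g$, and this maximum is at least $\nu(G)$. It therefore hits $G$ with probability at least $\nu(G)/H$ under $g$. Averaged over $G$, its probability of hitting $U$ under $g$ is at least
$$\frac1H\sum_x\nu(x)\Pr(x\in G\subseteq U)\ge\frac{\rho\beta}{2H}.$$
By Lemma 1, passing to $f^*$ costs at most $H\gamma\le\rho\beta/(4H)$. Finally, with probability $\kappa$, independently of the environment, no random action is taken. ∎

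Define the uncertain region
$$U_t=\{x:\ D_{f,g}(x)>\gamma\text{ for some }f,g\in\mathcal V_t\}.$$

**Lemma 3.** With probability at least $1-\delta/2$, we have $f^*\in\mathcal V_t$ for all $t$, and at most $(1+16\iota/\gamma^2)d_{\mathrm E}(\gamma)$ episodes $t$ hit $U_t$. For a deterministic class, $f^*\in\mathcal V_t$ always holds and at most $d_{\mathrm E}$ episodes hit $U_t$.

*Proof.* Let $S_t(f)$ be the sum of $D_{f,f^*}^2$ over the inputs seen before episode $t$. For every $x$,
$$\sum_y\sqrt{f(y\mid x)f^*(y\mid x)}\le\sqrt{1-D_{f,f^*}(x)^2}\le e^{-D_{f,f^*}(x)^2/2}.$$
Hence $\exp\big(\tfrac12[L_t(f)-L_t(f^*)+S_t(f)]\big)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,
$$L_t(f)-L_t(f^*)+S_t(f)\le2\iota\quad\text{for all }f,t.$$
On this event $f^*\in\mathcal V_t$, and $S_t(f)\le4\iota$ for all $f\in\mathcal V_t$. By the triangle inequality, the past sum of $D_{f,g}^2$ is at most $16\iota$ for $f,g\in\mathcal V_t$.

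Maintain $\lfloor16\iota/\gamma^2\rfloor+1$ lists. Whenever episode $t$ hits $U_t$, choose one such input and a pair $f,g\in\mathcal V_t$ witnessing its membership. The sum of $D_{f,g}^2$ over some list is at most $\gamma^2$. Append the input to that list. Each list is an eluder sequence, so it has length at most $d_{\mathrm E}(\gamma)$. In the deterministic case all past sums are zero, and one list suffices. ∎

**Proof of Theorem 1.** Call episode $t$ *eligible* if it is a mistake and $f^*\in\mathcal V_t$. In an eligible episode, the cover property lets us apply Lemma 2 with $g=\hat f_t$, $U=U_t$ and $\rho=1/m$. Given the past, the episode thus hits $U_t$ with probability at least $p=\kappa\beta/(4Hm)$.

Let $B$ be the bound on the number of hits in Lemma 3. Each eligible episode multiplies the conditional expectation of $e^{-\#\text{hits}}$ by at most $e^{-p/2}$. So the probability that $n$ eligible episodes occur with at most $B$ hits is at most $e^{B-np/2}$. With probability at least $1-\delta$, the number of mistakes is therefore at most
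$$\big\lceil2(B+\ln(2/\delta))/p\big\rceil.\tag{1}$$
Substituting $B$ and $p$ gives both claims. ∎

## Appendix C: Generic Lower Bound

**Proof of Theorem 2.** Put $\eta=1/(40T)$, so that $2^{-K}\le\eta$.

*Level sets.* For a task, write $r(x)=r_H(x)-r_H(\bot)$ and $R=\max_{x\in\mathcal X}r(x)$. If $R>0$, the *level sets* of the task are $\{x:r(x)>2^{-j}R\}$ for $j\in[K]$. Otherwise the task has no level sets.

Fix a triple $(f,g,x^*)$ with $D_{f,g}(x^*)>4\beta$, and let $Z=\{D_{f,g}\le\eta\}$. A task *serves* this triple if one of its level sets contains $x^*$ and is disjoint from $Z$. If a collection of tasks serves every such triple, its level sets form a $(4\beta,\eta)$-cover.

*The layout.* Only step $H$ presents an input. The agent starts in a corridor. During each of the first $K$ steps, action $1$ keeps it in the corridor and action $0$ moves it permanently to a lobby.

- An agent that stays in the corridor for all $K$ steps presents $x^*$ with probability $1/2$, and $\bot$ otherwise.
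- An agent in the lobby uses the $\lceil\log_2(|\mathcal X|+1)\rceil$ steps after step $K$ to name any $z\in\mathcal X\cup\{\bot\}$. If $z\in Z\cup\{\bot\}$, it presents $z$. Otherwise it presents $z$ with probability $\eta$, and $\bot$ with the remaining probability.

Under the policy that stays in the corridor, the trajectory distributions for $f$ and $g$ are more than $2\beta$ apart. So no estimate is $\beta$-accurate for both laws.

*Only serving tasks prefer the corridor.* Up to a common constant, and for every estimate, the end of the corridor has value $r(x^*)/2$. The lobby has value
$$v=\max\Big\{0,\ \max_{z\in Z}r(z),\ \eta R\Big\}.$$
Suppose $r(x^*)/2>v$. Then $R>0$ and $r(x^*)>2^{-K}R$. Let $j\in[K]$ be the smallest index with $r(x^*)>2^{-j}R$. Every $z\in Z$ satisfies $r(z)<r(x^*)/2\le2^{-j}R$, so the task serves the triple.

Consequently, for a task that does not serve the triple, action $0$ is greedy at each of the $K$ corridor steps. The $\epsilon$-greedy policy then completes the corridor with probability at most $2^{-K}$.

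*Indistinguishability.* Couple the runs of Algorithm 1 under $f$ and under $g$. Suppose they have agreed so far and the current task does not serve the triple. They can separate in this episode in only three ways:

- the agent completes the corridor;
- the lobby presents an input outside $Z\cup\{\bot\}$;
- the outcomes differ at an input in $Z$.

Each has probability at most $\eta$. If only non-serving tasks are available for the first $2T+1$ episodes, the runs therefore agree throughout those episodes with probability at least $1-9T\eta>3/4$. In that event one of the two runs makes more than $T$ mistakes. By hypothesis, the probability that either run does so is at most $1/2$.

In case (a), it follows that some task in the pool serves the triple. The at most $mK$ level sets of the pool are thus a cover.

In case (b), condition on the teacher's list. Its first $2T+1$ tasks all fail to serve the triple with probability at most $(1/2)/(3/4)=2/3$. The distribution of the list does not depend on the triple. Take $\lceil3\ln(|\mathcal F|^2|\mathcal X|)\rceil$ independent copies of these $2T+1$ tasks. By a union bound, with positive probability they serve every triple. Their level sets form the required cover. ∎

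## Appendix D: Comparing Rectangle Covers and Eluder Dimension

**Proof of Proposition 1.** (a) Assign each $x_i$ in an eluder sequence to a set $G\ni x_i$ of the cover on which its witnessing pair has $D_{f,g}>\eta$. Consider the last element assigned to a given $G$. Each earlier element assigned to $G$ contributes more than $\eta^2$ to a sum that is at most $\gamma^2$. So there are at most $\gamma^2/\eta^2$ earlier elements, and none in the deterministic case.

(b) Assign the goal task of $U_t$. Lemma 2 applies with $\rho=1$, and (1) gives the bound.

(c) An eluder sequence for this class is affinely independent, so $d_{\mathrm E}\le3$.

Every line in $\mathbb F_q^2$ is the set on which some two laws agree. A uniformly random line $\ell$ contains a given point with probability $1/q$. It contains two given points with probability $1/(q^2+q)\le1/q^2$. By Chebyshev's inequality, $\Pr(\ell\cap G=\emptyset)\le q/|G|$ for nonempty $G$. For an independent uniform point $x$,
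$$\Pr(x\in G,\ \ell\cap G=\emptyset)\le\frac{|G|}{q^2}\cdot\frac q{|G|}=\frac1q.$$
A cover must account for every pair with $x\notin\ell$, and these pairs have probability $1-1/q$. Hence $N\ge q-1$. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1 and $d_{\mathrm E}\le N$. For the others, note that $2^K\le80T$. If the horizon condition of Theorem 2 holds, parts (a) and (b) give the two claims. If it fails, then $K\ge H/2$, so $80T\ge2^{H/2}>|\mathcal X|\ge N$. ∎

**Proof of Corollary 2.** If the cover numbers are polynomial, so is $d_{\mathrm E}(\gamma)$ by Proposition 1(a), and Theorem 1 applies. Conversely, take $\beta=\gamma/4$. Since $T$ is polynomial in $H$, some polynomially bounded $H$ meets the horizon condition of Theorem 2. Part (b) then gives the claim with $\eta=1/(40T)$. ∎

## Appendix E: Omitted Proofs for Curriculum Stages

### E.1 Proof of Theorem 3(a)

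At the start of a stage, choose from the observed inputs a basis $B$ of their real span. Generate the tasks of the stage independently, as follows.

1. Draw $p$ uniformly from the first $2d^2$ primes. All of them are at most $(2d)^4$.
2. Draw a uniformly random linear functional $\psi$ on $\mathbb F_p^d$ that vanishes on $B$.
3. Assign the goal task of $G=\{x:\psi(x)\ne0\}$.

End the stage once the real rank of the observed inputs has grown by more than $d/k$. This can happen at most $k-1$ times, so there are at most $k$ stages.

In this proof, let $U_t$ be the set of inputs outside the real span of those seen before episode $t$. Consistent laws agree outside $U_t$, and at most $d$ episodes hit $U_t$.

Fix $x\in U_t$. Extend $B$ by $j\le d/k$ observed inputs to a basis $B'$ of the current span. The zero-one matrix with rows $B'\cup\{x\}$ has a nonzero maximal minor. That minor has absolute value at most $d!$, and hence at most $d^2$ prime divisors. So with probability at least $1/2$, the rows remain independent modulo $p$.

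In that case, $\psi$ vanishes on $B'$ but not on $x$ with probability $p^{-j}(1-1/p)$. Moreover, every input in the real span of $B'$ lies in its span modulo $p$, because reduction cannot increase rank. Therefore
$$\Pr(x\in G\subseteq U_t)\ge\rho:=\tfrac14(2d)^{-4d/k}.$$
The class is deterministic, so Lemma 2 applies with arbitrarily small $\gamma$. Every mistake hits $U_t$ with conditional probability at least $\kappa\rho\beta/(4H)$. The argument for (1), with at most $d$ hits, completes the proof. ∎

### E.2 Proof of Theorem 3(b)

We use the following theorem of Frankl and Rödl (1987), in a form that follows from Theorem 1.1 of Dodos and Karamanlis (2023).

**Lemma 4 (Forbidden intersections).** There is $c_0\in(0,1]$ with the following property for all $n\ge4$. If $A,B\subseteq\{0,1\}^n$ and $\langle u,z\rangle\ne\lfloor n/4\rfloor$ for all $u\in A$ and $z\in B$, then $|A||B|/4^n\le2\cdot2^{-c_0n}$.

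Put $\ell=\lfloor c_0n/4\rfloor$ and $a_u(z)=\langle u,z\rangle-\lfloor n/4\rfloor$. Given values on the leaves $\{0,1\}^n$ of a binary tree, the *$\epsilon$-greedy walk* descends from the root. It treats as greedy the child whose subtree has the larger maximum, with ties going to child $0$.

**Lemma 5.** Fix any functions $v_{\rm pass},v_{\rm fail}:\{0,1\}^n\to\mathbb R$, and draw $u,w\in\{0,1\}^n$ independently and uniformly. Let $v(z)=v_{\rm pass}(z)$ if $a_u(z)=0$ or $z=w$, and let $v(z)=v_{\rm fail}(z)$ otherwise. The $\epsilon$-greedy walk for $v$ ends at $w$ with probability at most $5\cdot2^{-\ell}$.

*Proof.* Define $v_0$ like $v$, but without the exception for $z=w$. Let $S$ be the set of leaves that share their first $\ell$ bits with $w$. There are three cases.

*Case 1: $\max_Sv=\max_Sv_0$.* The first $\ell$ steps of the walks for $v$ and $v_0$ then have the same distribution. The walk for $v_0$ is independent of $w$, so it enters $S$ with probability $2^{-\ell}$. This case contributes at most $2^{-\ell}$.

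*Case 2: $\max_Sv<\max_Sv_0$.* Then $w$ is the unique maximizer of $v_0$ on $S$. This has probability at most $2^{\ell-n}\le2^{-\ell}$.

*Case 3: $\max_Sv>\max_Sv_0$.* Then $v_{\rm pass}(w)>v_{\rm pass}(z)$ for all $z\in S$ with $a_u(z)=0$. Condition on $S$, and let $B$ consist of its $2^{n-2\ell}$ leaves with the largest $v_{\rm pass}$. Either $w\in B$, or $a_u$ has no zero in $B$. The first event has probability $2^{-\ell}$. By Lemma 4, the second has probability at most $2\cdot2^{2\ell-c_0n}\le2\cdot2^{-\ell}$.

Adding the three cases proves the lemma. ∎

**The laws.** Let $n=\lfloor d/(2k)\rfloor-1$, which is large because $k\le cd$. For each $j\in[k]$, reserve a *filter group* and a *gate group* of $n+1$ coordinates each, all disjoint.

Draw pairs $(u_j,w_j)$ independently, each uniform conditioned on $a_{u_j}(w_j)\ne0$. For large $n$ this condition has probability at least $1/2$, so it at most doubles the probability of any event concerning one pair.

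Let $b_j(z)$ be the Hamming distance from $z$ to $w_j$, which is affine in $z$. Choose $\theta$ so that the input $(1,z)$ returns

- $a_{u_j}(z)+(2n+1)b_j(z)$ when placed in filter group $j$;
- $a_{u_j}(z)$ when placed in gate group $j$.

All coefficients are integers of absolute value at most $(2n+2)^2\le d^2$.

**The layout.** There are $k$ consecutive blocks. The state records the current step and the bits named so far in the current block. Block $j$ has four parts.

1. For $n+1$ steps, the unit vectors of filter group $j$ are presented. Neither actions nor outcomes affect the state.
2. For $n$ steps, the agent names the bits of a string $z$, and $\bot$ is presented.
3. The input $(1,z)$ is presented in filter group $j$. Write the outcome uniquely as $a+(2n+1)b$ with integers $a,b$ and $|a|\le n$. The agent passes if $ab=0$, and otherwise falls into an absorbing sink.
4. The input $(1,z)$ is presented in gate group $j$. If the outcome is nonzero, *gate $j$ opens* and the agent moves on. Otherwise it falls into the sink.

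The target lies beyond gate $k$. The horizon is $k(2n+3)+1\le2d$, and the layout does not depend on $\theta$. The filter passes exactly $w_j$ and the zeros of $a_{u_j}$. Hence gate $j$ opens exactly when $z=w_j$, and the target is reachable.

**The learner inside a block.** Each input is supported on a single group, so the minimum-norm problem separates across groups. Suppose block $j$ has been entered in an earlier episode and gate $j$ has never opened. Then the estimate is exact on filter group $j$ and zero on gate group $j$. The learner predicts the filter correctly and believes that the gate never opens.

Its estimated value of naming $z$ is therefore $v_{\rm pass}(z)$ if $z$ passes the filter and $v_{\rm fail}(z)$ otherwise. These two functions total the rewards from the start of part 2 onward, with best actions after $z$ is named. They depend only on the task. Thus, in part 2, the learner performs the walk of Lemma 5.

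**Each block consumes a stage.** Consider only the first $T$ episodes. Suppose gate $k$ opens. Let $j$ be the smallest index such that gate $j$ opens during stages $1,\dots,j$. Then block $j$ is first entered during stage $j$, and gate $j$ opens in that same stage. Call this event $\mathcal E_j$.

Stop the whole process at the first entry into block $j$. The stopped process is independent of $(u_j,w_j)$. It determines the policy of the current episode and the task list of the current stage. Condition on it.

The current policy is Markov, and the outcomes in part 1 do not affect the state. It therefore names $w_j$ with probability at most $2\cdot2^{-n}$.

Now consider a later episode of the same stage. Given $(u_j,w_j)$, the probability that it is the first to open gate $j$ is at most the probability that the walk of Lemma 5 for its task ends at $w_j$. That task is already fixed, so the average of this probability is at most $10\cdot2^{-\ell}$.

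Hence $\Pr(\mathcal E_j)\le10T2^{-\ell}$. For $T=\lfloor2^\ell/(20k)\rfloor$, gate $k$ opens with probability at most $1/2$. This holds on average over $\theta$, and so for some fixed $\theta$. Until gate $k$ opens, the estimate says that the target is unreachable, so it is not $\beta$-accurate for any $\beta<1$. ∎

## Appendix F: Omitted Proofs for Linear MDPs

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. Let $\sigma_W$ be the uniform probability measure on the unit sphere of a subspace $W$.

**Lemma 6 (Klartag and Regev, 2011).** There are $c,C>0$ such that the following holds with $\tau=C\exp(-cn^{1/3})$. Let $A$ be measurable with $\sigma(A)\ge\tau$, and let $W$ be a uniformly random subspace of dimension $n/2$. Then $|\sigma_W(A)/\sigma(A)-1|\le1/10$ with probability at least $1-\tau$.

Given $W$, define two distributions on states.

- An *inner* state is $(x,x,x')$, with $x\sim\sigma_{W^\perp}$ and $x'\sim\sigma_W$ independent.
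- An *outer* state consists of three independent draws from $\sigma_{W^\perp}$.

The next lemma says that a reward fixed in advance gains almost nothing from inner states.

**Lemma 7.** For a measurable function $r$ from the sphere to $[0,1]$, let
$$\xi=\mathbb E_{\rm inner}\max_ar(x_a)-\mathbb E_{\rm outer}\max_ar(x_a).$$
Then $\mathbb E_W[\xi_+]\le2\tau$.

*Proof.* For $t\in[0,1]$, let $p$, $p_1$ and $p_0$ be the measures of $\{r>t\}$ under $\sigma$, $\sigma_W$ and $\sigma_{W^\perp}$. Both $p_1$ and $p_0$ have mean $p$, and
$$\xi=\int_0^1(1-p_0)\big[(1-p_0)^2-(1-p_1)\big]\,dt.$$
The integrand is at most $\min\{p_1,1-p_0\}$. So its positive part has mean at most $\tau$ whenever $\min\{p,1-p\}<\tau$.

Otherwise, apply Lemma 6 to the smaller of $\{r>t\}$ and its complement, for both $W$ and $W^\perp$. With probability at least $1-2\tau$, the following hold.

- If $p\le1/2$, then $p_0(2-p_0)\ge0.9p\cdot1.45\ge1.1p\ge p_1$.
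- If $p>1/2$, then $(1-p_0)^2\le1.21(1-p)^2\le0.9(1-p)\le1-p_1$.

In both cases the integrand is nonpositive. It never exceeds $1$, so its positive part has mean at most $2\tau$. ∎

**Proof of Theorem 4.** Draw independent uniform subspaces $W_2,\dots,W_H$ of dimension $n/2$. Let $\Pi_h$ be the orthogonal projection onto $W_h$, and let $\Pi_1=I$. Fix any initial state.

At step $h<H$, action $a$ leads to an inner state for $W_{h+1}$ with probability $\langle\phi(s,a),\Pi_h\rangle$. It leads to an outer state with probability $\langle\phi(s,a),I-\Pi_h\rangle$. This is a linear MDP.

The target task pays $\langle\phi(s,a),\Pi_H\rangle$ at step $H$ and nothing earlier. Its return is $1$ if action $2$ is taken at all of steps $2,\dots,H$, and $0$ otherwise.

*The estimates.* For the target, take $Q_M=0$. Its greedy policy always takes action $0$ and is $1$-suboptimal.

For each of the other tasks, view $r_h$ as a function of $x_a$ and set $Q_H(s,a)=r_H(x_a)$. Let $I_h$ and $O_h$ be the means of $\max_aQ_h(s,a)$ over inner and outer states for $W_h$. For $h<H$, define
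$$Q_h(s,a)=r_h(x_a)+O_{h+1}+\langle\phi(s,a),\Pi_h\rangle\min\{0,\ I_{h+1}-O_{h+1}\}.\tag{2}$$
These functions take values in $[0,1]$. They belong to $\mathcal Q$, because $\langle\phi,I\rangle=1$.

*The $m$ given tasks are almost solved.* The exact Bellman backup of $Q_{h+1}$ is (2) with the minimum replaced by $I_{h+1}-O_{h+1}$. Hence the Bellman error at step $h<H$ lies in $[-(I_{h+1}-O_{h+1})_+,0]$, and it is zero at step $H$.

The last term of (2) is nonpositive and vanishes at outer states. So $I_h-O_h\le\xi_h$, where $\xi_h$ is the quantity in Lemma 7 for $r_h$ and $W_h$.

By telescoping, the suboptimality of a greedy policy is at most its expected total Bellman error minus that of an optimal policy. Here this is at most $\sum_{h\ge2}(\xi_h)_+$. Since $\lambda\ge1$, the expected contribution of all $m$ tasks to $\alpha(Q)$ is at most $2mH\tau$.

*The mixture almost never earns the target reward.* At an inner state, (2) gives
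$$Q_h(s,2)-Q_h(s,0)\le r_h(x')-r_h(x),$$
and the same holds at step $H$. Given all the subspaces, the probability of taking action $2$ at an inner state is therefore at most
$$\epsilon_h/3+(1-\epsilon_h)\Pr\big(r_h(x')>r_h(x)\mid W_h\big).$$
This bound depends only on $W_h$. Its mean is at most $1/2$, because $W_h$ and $W_h^\perp$ have the same distribution. The target's own $\epsilon$-greedy policy takes action $2$ with probability at most $1/3$.

Let $\zeta$ be the target value of $\operatorname{expl}(Q)$. Independence of the subspaces gives $\mathbb E\zeta\le2^{1-H}$.

*The target contributes little.* Let $\tilde\pi$ have target value $v$, and let $\lambda$ be feasible for it. Apply the constraint to the zero function at step $H$. Its Bellman error is minus the target reward, which lies in $\{0,1\}$ almost surely. The constraint gives $v\le\lambda\zeta$ if the square is taken inside the expectation, and $v^2\le\lambda\zeta^2$ if it is taken outside. Under either convention, $v/\sqrt\lambda\le\sqrt\zeta$.

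Combining these bounds,
$$\mathbb E\,\alpha(Q)\le2mH\tau+2^{(1-H)/2}.$$
Since $H=n=\sqrt d$, some choice of the subspaces satisfies the claimed inequality. ∎
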